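\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hC}{\widehat C}
\newcommand{\hS}{\widehat S}
\newcommand{\pf}{\noindent{\sc proof.} }
\newcommand{\qed}{\hfill$\square$\bigskip}

\title{An extremal property of Wilkinson's matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that Wilkinson's matrix has the closest pair of eigenvalues among all symmetric tridiagonal matrices of the same order $N$ whose off-diagonals are $1$ and whose adjacent diagonals differ by at most $1$. It is the only such matrix, up to shifting or negating the diagonal. If adjacent diagonals may differ by $h>0$, the same is true of Wilkinson's matrix with its diagonal multiplied by $h$, provided that $h\ge1$ or that $hN^3$ exceeds an absolute constant. For the remaining $h$ its gap is smallest to within an absolute factor. The main tool is a comparison principle for eigenvector components. It also gives the optimal lower bound for the spike in aggressive early deflation, when the window belongs to the same class.
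\end{abstract}

\section{Introduction}
A symmetric tridiagonal matrix with nonzero off-diagonals has simple eigenvalues, but they can be extremely close. The standard example is Wilkinson's matrix $W_{2n+1}^+$ \cite[p.~308]{wilk}, which has unit off-diagonals and diagonal $(n,\ldots,1,0,1,\ldots,n)$. For $n=10$ its two largest eigenvalues differ by about $7\times10^{-14}$, although the entries change only gradually from row to row.

In this paper we ask whether any equally gradual matrix is worse. Let $T(a_1,\ldots,a_N)$ be the symmetric tridiagonal matrix with real diagonals $a_i$ and unit off-diagonals, and for $h>0$ define
\[
\mathcal T_N(h)=\{T(a_1,\ldots,a_N):\ |a_{i+1}-a_i|\le h\ \mbox{ for all } i\}.
\]
This class contains
\[
W_N(h)=\begin{cases}T(nh,\ldots,h,0,h,\ldots,nh),&N=2n+1,\\
T(nh,\ldots,h,0,0,h,\ldots,nh),&N=2n+2.\end{cases}
\]
Let $\delta_N(h)$ be the difference between the two largest eigenvalues of $W_N(h)$. Can two eigenvalues of a matrix in $\mathcal T_N(h)$, anywhere in its spectrum, be closer than $\delta_N(h)$?

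The reason why $\delta_N(1)$ is small is well understood. Nakatsukasa \cite{nak}, whose paper prompted our question, derives it from the decay of eigenvector components, and explains aggressive early deflation in the same way. See also \cite{fp,ye}. Parlett and Lu \cite{pl} study the smallest gap when the spread of the diagonal is prescribed. They show that $T(w,0,\ldots,0,w)$ has a gap below $2w^{2-N}$ (see also \cite[\S1.1]{alps}). A lower bound that uses only the order and the spread is therefore at most $2\times10^{-19}$ for $W_{21}^+$, and cannot answer the question.

The sharp lower bounds closest to ours concern the first gap of the spectrum. For matrices they assume a convex, or a symmetric and unimodal, diagonal \cite{ab,jj}. For $-d^2/dx^2+V$ with Dirichlet conditions, Andrews and Clutterbuck \cite[Thm.~1.3]{ac} show that the first gap is at least that of an even potential $\widetilde V$, on a centered interval of the same length, if $V'(y)-V'(x)\ge2\widetilde V'((y-x)/2)$ for $y>x$. When $|V'|\le L$ this points to $\widetilde V=-L|x|$, the continuous analogue of Wilkinson's matrix. Their theorem does not cover matrices or interior gaps. Kirsch and Simon \cite{ks} bound all the gaps of the differential operator from below, without determining the minimum.

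We show that the answer is no whenever $h\ge1$ or $hN^3$ exceeds an absolute constant, and we find all cases of equality (Theorem \ref{main}). In particular, Wilkinson's matrices of every order are extremal. In the remaining range we prove the bound up to an absolute factor.

The paper is organized in the following way. Section \ref{prelim} proves the comparison principle. Section \ref{block} applies it to block tridiagonal matrices and to aggressive early deflation. Section \ref{tri} treats eigenvalue gaps, leaving a few small orders to the appendix.

Notations: $\gap(T)$ is the smallest distance between two eigenvalues of $T$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. We often use that $T(-a)$ is similar to $-T(a)$ through $\operatorname{diag}(1,-1,1,\ldots)$.

\section{Preliminaries}\label{prelim}
We compare a vector recurrence with a scalar one,
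\begin{equation}\label{rec}
u_{j-1}+u_{j+1}=q_ju_j,\qquad U_{j-1}+U_{j+1}=Q_jU_j,
\end{equation}
where the $q_j$ are Hermitian matrices with $\|q_j-q_{j+1}\|\le h$, and the $Q_j$ are real numbers with $Q_j-Q_{j+1}=h$. Define the Tur\'an determinant
\[
E_j(u)=\|u_j\|^2-\re u_{j-1}^Hu_{j+1}.
\]
Eliminating $u_{j-1}$ gives
\begin{equation}\label{form}
E_j(u)=\|u_j\|^2+\|u_{j+1}\|^2-\re u_j^Hq_ju_{j+1}.
\end{equation}
Eliminating $u_{j+2}$ from $E_{j+1}(u)$ gives the same expression with $q_{j+1}$ in place of $q_j$. Hence
\begin{equation}\label{inc}
E_{j+1}(u)-E_j(u)=\re u_j^H(q_j-q_{j+1})u_{j+1},\qquad E_{j+1}(U)-E_j(U)=hU_jU_{j+1}.
\end{equation}
Identities of this type are classical for orthogonal polynomials \cite{dn}, and have block versions \cite{sw}. We use them at the index where $\|u_j\|/U_j$ is largest.

\begin{lem}\label{comp}
Suppose \eqref{rec} holds for $p\le j\le n$, with $u_{n+1}=0$, $U_{n+1}=0$ and $U_p,\ldots,U_n>0$. Let $\rho=\max_{p\le j\le n}\|u_j\|/U_j$. If $\|u_{p-1}\|\le\rho U_{p-1}$, then
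\[
\rho^2E_p(U)\le E_p(u).
\]
\end{lem}
\pf Let the maximum be attained at $\ell$. Since $\|u_{\ell\pm1}\|\le\rho U_{\ell\pm1}$, we have $E_\ell(u)\ge\rho^2E_\ell(U)$. By \eqref{inc},
\[
E_\ell(u)-E_p(u)\le h\rho^2\sum_{j=p}^{\ell-1}U_jU_{j+1}=\rho^2\bigl(E_\ell(U)-E_p(U)\bigr).
\]
The two inequalities give the result.\qed

We also need a standard fact about growing solutions.

\begin{lem}\label{grow}
Let $v_{j-1}+v_{j+1}=r_jv_j$ and $V_{j-1}+V_{j+1}=R_jV_j$, with $2\le r_j\le R_j$, for $1\le j\le k$. If $0\le v_0\le V_0$ and $0\le v_1-v_0\le V_1-V_0$, then $v_j$ and $V_j-v_j$ are nonnegative and nondecreasing for $0\le j\le k+1$.
\end{lem}
\pf The second differences of the two sequences are $(r_j-2)v_j$ and $(R_j-2)(V_j-v_j)+(R_j-r_j)v_j$. Use induction on $j$.\qed

\section{Block tridiagonal case}\label{block}
Our first result limits how small the first block of an eigenvector can be. It holds for every $h>0$.

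\begin{thm}\label{vec}
Let $A$ be Hermitian and block tridiagonal, with identity off-diagonal blocks and diagonal blocks $A_1,\ldots,A_k$ such that $\|A_{j+1}-A_j\|\le h$. Let $Y$ be the positive unit eigenvector of $T(h,2h,\ldots,kh)$. Then the blocks of every eigenvector $x$ of $A$ satisfy
\[
\|x_j\|\le\frac{Y_j}{Y_1}\|x_1\|\quad(1\le j\le k),\qquad\mbox{and hence}\qquad\|x_1\|\ge Y_1\|x\|.
\]
\end{thm}
\pf Extend $x$ and $Y$ by zero at $j=0$ and $j=k+1$. They satisfy \eqref{rec} with $q_j=\lambda I-A_j$ and $Q_j=t-jh$, where $\lambda$ and $t$ are their eigenvalues. Lemma \ref{comp} with $p=1$ gives $\rho^2Y_1^2\le\|x_1\|^2$.\qed

The bounds are attained by $x=Y$, so they cannot be improved.

\paragraph{Example}
Aggressive early deflation \cite{bbm} diagonalizes a trailing $k$-by-$k$ window, which is coupled to the rest of a tridiagonal matrix by an entry $b$. It then looks for negligible entries in the spike, which consists of $b$ times the first components of the unit eigenvectors of the window. If the window lies in $\mathcal T_k(h)$, every spike entry has modulus at least $|b|Y_1$. For $h=1$ equality occurs for the smallest eigenvalue of $T(k,k-1,\ldots,1)$. This is the window in the example of \cite[\S4.3]{nak}, so no window in its class produces a smaller spike entry.

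For $h=1$, Gerschgorin's theorem gives $t\le k+1$, so $Y_{j+1}\le(k+1-j)Y_j$. Since $\sum_{i\ge1}(i!)^{-2}<1.28$, we get $Y_1\ge1/(1.14\,k!)$. Thus a window in $\mathcal T_k(1)$ with $k\le18$ has no spike entry below $10^{-16}|b|$.

\section{Tridiagonal case}\label{tri}
The following theorem is the main result of the paper.

\begin{thm}\label{main}
There is an absolute constant $K$ with the following property. Let $N\ge2$, and suppose that $h\ge1$ or $hN^3\ge K$. Then
\[
\gap(T)\ge\delta_N(h)\qquad\mbox{for all }T\in\mathcal T_N(h).
\]
Equality holds if and only if the diagonal of $T$ is a constant plus or minus the diagonal of $W_N(h)$.
\end{thm}

For $N=2$ the gap is $\sqrt{4+(a_1-a_2)^2}$ and the theorem is clear. From now on $N=2n+1$ or $N=2n+2$ with $n\ge1$. We write $t_-<t_+$ for the two largest eigenvalues of $W_N(h)$, and $\delta=t_+-t_-$.

\subsection{Basic idea}\label{idea}
We cut $T$ in the middle, as Horv\'ath \cite{hor} does for single-well potentials, and attach a Pr\"ufer angle to each half. Between consecutive eigenvalues the two angles together advance by $\pi$. We measure angles on a scale in which a half of $W_N(h)$ advances at unit speed on $[t_-,t_+]$, and show that neither half of $T$ advances faster.

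The left half of $T$ is the sequence $d_j=a_{n+1-j}$, and the right half is $d_j=a_{N-n+j}$, for $0\le j\le n$. Fix one half and a real $\lambda$. Put $q_j=\lambda-d_j$, and let $u=u(\lambda)$ solve \eqref{rec} for $0\le j\le n$, with $u_{n+1}=0$ and $u_n=1$. Thus $u_{j-1}$ is the characteristic polynomial of $T(d_j,\ldots,d_n)$. Define the \emph{data} $(\alpha,\beta)$ and the \emph{mass} $m(u)$ by
\[
\begin{array}{llll}
\alpha=u_0,&\beta=\frac12(u_1-u_{-1}),&m(u)=\frac12u_0^2+\sum_{j=1}^nu_j^2&\quad(N\mbox{ odd}),\\[4pt]
\alpha=\frac12(u_0+u_{-1}),&\beta=\frac12(u_0-u_{-1}),&m(u)=\frac12\sum_{j=0}^nu_j^2&\quad(N\mbox{ even}).
\end{array}
\]
The Christoffel--Darboux identity reads
\begin{equation}\label{cd}
u_{j-1}(\lambda)u_j(\mu)-u_j(\lambda)u_{j-1}(\mu)=(\lambda-\mu)\sum_{i=j}^nu_i(\lambda)u_i(\mu).
\end{equation}
Letting $\mu\to\lambda$ with $j=0,1$ gives $\alpha'\beta-\alpha\beta'=m(u)$ for both parities. So we can write $(\alpha,\beta)=r(\sin\theta,\cos\theta)$ with $r>0$ and $\theta(\lambda)$ smooth, and
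\begin{equation}\label{speed}
\theta'(\lambda)=\frac{m(u)}{\alpha^2+\beta^2}>0.
\end{equation}
Multiples of the left and right solutions join into an eigenvector exactly when they have equal $\alpha$ and opposite $\beta$. Therefore
\begin{equation}\label{match}
\lambda\mbox{ is an eigenvalue of }T\iff\theta^L(\lambda)+\theta^R(\lambda)\in\pi\mathbb Z.
\end{equation}

Denote by $X(t)$ and $\Theta(t)$ the solution and the angle of the half $d_j=jh$ of $W_N(h)$. The eigenvector for $t_+$ is positive and symmetric, so we may take $\Theta(t_+)=\pi/2$. Then \eqref{speed} and \eqref{match} give $\Theta(t_-)=0$. The matrix $W_N(h)$ has a principal submatrix made of two uncoupled copies of $T(h,\ldots,nh)$, one of them reversed. By interlacing,
\begin{equation}\label{inter}
t_-\ge\lambda_{\max}\bigl(T(h,2h,\ldots,nh)\bigr).
\end{equation}
Hence $X_0(t)\ge0$ and $X_1(t),\ldots,X_n(t)>0$ for $t\ge t_-$.

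Let $x$ and $y$ be the multiples of $X(t_+)$ and $X(t_-)$ with data $(1,0)$ and $(0,1)$. From \eqref{cd} we get
\begin{equation}\label{delta}
\delta\sum_{j=0}^nx_jy_j=\begin{cases}1,&N\mbox{ odd},\\2,&N\mbox{ even}.\end{cases}
\end{equation}
For odd $N$ we have $x_1=t_+/2$ and $y_1=1$, so $\delta\le2/t_+$. For even $N$ we have $x_0=y_0=1$, $x_1=t_+-1$ and $y_1=t_-+1$, so $\delta\le2/t_-^2$.

Given $u$, there is a unique $t\in[t_-,t_+]$ for which a positive multiple $U$ of $X(t)$ has data $(|\alpha|,|\beta|)$. We call $U$ the \emph{comparison solution}. It satisfies \eqref{rec} with $Q_j=t-jh$. The theorem rests on the following estimate.

\begin{prop}\label{key}
There is an absolute constant $K$ such that the following holds if $h\ge1$ or $hN^3\ge K$. Suppose that
\begin{equation}\label{frame}
q_0\ge-(h+\delta)/2,
\end{equation}
and if $N=4$ suppose also that $q_0\ge0$. Then $m(u)\le m(U)$, with equality only if $|u_j|=U_j$ for $0\le j\le n$.
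\end{prop}

We first deduce the theorem, and then prove the proposition in sections \ref{large} and \ref{small}.

\subsection{From masses to eigenvalue gaps}\label{deduce}
\noindent{\sc proof of Theorem \ref{main}.} We assume $N\ne4$; the appendix supplies the extra step for $N=4$. Let $\lambda_-<\lambda_+$ be eigenvalues of $T$ with $\lambda_+-\lambda_-\le\delta$. After negating the diagonal if necessary, we have $\lambda_-+\lambda_+\ge d_0^L+d_0^R$. Then \eqref{frame} holds for both halves and all $\lambda\in[\lambda_-,\lambda_+]$.

Define $\omega$ on $[0,\pi/2]$ by $\omega(\Theta(t))=1/\Theta'(t)$, and extend it to an even $\pi$-periodic function. It is positive and continuous. The function $\Psi(\theta)=\int_0^\theta\omega$ is odd, and $\Psi(\theta+\pi)=\Psi(\theta)+2\delta$. For either half, \eqref{speed} and Proposition \ref{key} give
\begin{equation}\label{unit}
0<\frac{d}{d\lambda}\Psi(\theta(\lambda))=\frac{\theta'(\lambda)}{\Theta'(t)}=\frac{m(u)}{m(U)}\le1,\qquad\lambda_-\le\lambda\le\lambda_+.
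\end{equation}
By \eqref{match}, the function $F=\Psi(\theta^L)+\Psi(\theta^R)$ takes values in $2\delta\mathbb Z$ at eigenvalues. Hence
\[
2\delta\le F(\lambda_+)-F(\lambda_-)\le2(\lambda_+-\lambda_-).
\]
So $\lambda_+-\lambda_-=\delta$, which proves the inequality of the theorem.

Moreover, the derivative in \eqref{unit} must equal $1$ throughout the interval, for both halves. Then $|u_j|=U_j$ for $0\le j\le n$. Taking $j=n$ gives $U=X(t)$, and taking $j=n-1$ gives $t=nh+|\lambda-d_n|$. On a subinterval where $\lambda-d_n$ has a fixed sign $\sigma$, we thus have $t=\sigma(\lambda-c)$ with $c=d_n-\sigma nh$.

It follows that the polynomials $u_0,\ldots,u_{n-1}$ and $\alpha\beta$ agree, up to sign, with the corresponding polynomials of $X$ evaluated at $\sigma(\lambda-c)$. The roots of $u_{j-1}$ sum to $d_j+\cdots+d_n$. The roots of $\alpha\beta$ sum to $2(d_1+\cdots+d_n)$ plus $d_0$ or $2d_0$, according as $N$ is odd or even. Comparing these sums yields
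\[
d_j=c+\sigma jh,\qquad0\le j\le n.
\]
In particular $\sigma$ and $c$ do not depend on the subinterval, so $t=\sigma(\lambda-c)$ on all of $[\lambda_-,\lambda_+]$. By \eqref{match} the two halves have the same $t$ at $\lambda_-$, and also at $\lambda_+$. They therefore have the same $\sigma$ and $c$, and $T$ has the stated form. Conversely, every matrix of that form has two eigenvalues at distance $\delta$.\qed

\subsection{Increments $h\ge1$}\label{large}
We begin the proof of Proposition \ref{key} with facts that hold for all $h$. Let $C$ and $S$ be the solutions of the recurrence for $u$ with data $(1,0)$ and $(0,1)$. They need not vanish at $n+1$. Let $\hC$ and $\hS$ be the corresponding solutions of the recurrence for $U$. Then
\[
u=\alpha C+\beta S,\qquad U=|\alpha|\hC+|\beta|\hS,
\]
and
\begin{equation}\label{init}
\begin{array}{lll}
(C_0,C_1,S_0,S_1)=(1,\ q_0/2,\ 0,\ 1),&E_0(u)=(1-q_0^2/4)\alpha^2+\beta^2&(N\mbox{ odd}),\\[3pt]
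(C_0,C_1,S_0,S_1)=(1,\ q_0-1,\ 1,\ q_0+1),&E_0(u)=(2-q_0)\alpha^2+(2+q_0)\beta^2&(N\mbox{ even}).
\end{array}
\end{equation}
The same formulas with $Q_0$ hold for $\hC$, $\hS$ and $U$. In particular $|u_0|\le U_0$.

Let $\rho=\max_{1\le j\le n}|u_j|/U_j$ be attained at $\ell$. If $\rho\le1$, the conclusion of the proposition follows. If $\rho>1$, then $|q_\ell u_\ell|\le\rho(U_{\ell-1}+U_{\ell+1})=Q_\ell|u_\ell|$. Since $|q_j|\le|q_\ell|+(\ell-j)h$, we obtain
\begin{equation}\label{qQ}
|q_j|\le Q_j\quad(0\le j\le\ell)\qquad\mbox{if }\rho>1.
\end{equation}

\noindent{\sc proof of Proposition \ref{key} for $h\ge1$.} We assume $n\ge3$; the appendix treats $n\le2$. Suppose that $\rho>1$. Applying \eqref{inter} and interlacing with the last three rows, we get $t_-\ge(n-1)h+\sqrt{h^2+2}$. Therefore
\[
Q_0\ge t_-\ge2h+\sqrt3,\qquad Q_1\ge h+\sqrt3.
\]

\emph{Step 1.} Let $\eta=\hC_1-|C_1|$. We claim that $\eta\ge0$ and $E_0(u)-E_0(U)\le2\hC_1\eta\alpha^2$.

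For odd $N$ we have $\eta=(Q_0-|q_0|)/2$, and the difference is $\eta\alpha^2(Q_0+|q_0|)/2$. The claim follows from \eqref{qQ}.

For even $N$ the difference is at most $(Q_0-q_0)\alpha^2$. If $q_0\ge1$, then $\eta=Q_0-q_0$ and the claim holds. If $q_0<1$, then \eqref{frame} and $\delta\le2/t_-^2$ give
\[
\eta=Q_0+q_0-2\ge\tfrac32h+\sqrt3-2-t_-^{-2}>1,
\]
so $Q_0-q_0=2\hC_1-\eta\le2\hC_1\eta$. This proves the claim.

Since $|S_1|\le\hS_1$, we have $U_1-|u_1|\ge\eta|\alpha|\ge0$. Hence $\ell\ge2$, and
\begin{equation}\label{defect}
E_0(u)-E_0(U)\le2U_1(U_1-|u_1|).
\end{equation}

\emph{Step 2.} Let $v=C$, or let $v=S$ with $N$ even. Then $v_2=q_1v_1-1\le\widehat v_2$. From $-ab\le(a-b)^2/4$ and $|q_1-q_0|\le h$ we get $-q_1v_1\le(h+1)^2/4$. Thus $|v_2|\le\widehat v_2$ provided that
\begin{equation}\label{two}
Q_1\widehat v_1\ge2+(h+1)^2/4.
\end{equation}
This holds because $Q_1\widehat v_1\ge Q_1Q_0/2\ge(h+\sqrt3)(2h+\sqrt3)/2$. For odd $N$ we also have $|S_2|=|q_1|\le\hS_2$. So $|u_2|\le U_2$ for both parities.

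\emph{Step 3.} By \eqref{inc}, \eqref{defect} and $U_0+U_2=Q_1U_1$,
\[
E_2(U)-E_2(u)\ge\bigl(h(U_0+U_2)-2U_1\bigr)(U_1-|u_1|)=(hQ_1-2)U_1(U_1-|u_1|)\ge0.
\]
Also $U_{-1}\le U_1$, so $E_2(U)=E_0(U)+hQ_1U_1^2\ge(hQ_1-1)U_1^2>0$. Lemma \ref{comp} with $p=2$ now gives $\rho\le1$, a contradiction.\qed

\subsection{Increments $h<1$}\label{small}
For small $h$, two rows no longer make up the difference $E_0(u)-E_0(U)$. We use a fixed fraction of the rows instead.
\medskip

\noindent{\sc proof of Proposition \ref{key} for $h<1$.} Put $H=hn^3$. Since $H\ge hN^3/64$, we may assume that $H$ exceeds any given absolute constant. Then $n\ge H^{1/3}$ is large too. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le c_1H^{c_2}B$ with absolute constants $c_1,c_2$. For instance $hn\lesssim n^{-2}$. Rescale $u$ and $U$ so that
\[
|\alpha|+n|\beta|=1.
\]

Let $p=\lfloor n/68\rfloor$ and $\epsilon=hn/68$. Applying \eqref{inter} and interlacing with the last $k=\lfloor n/2\rfloor$ rows gives
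\[
t_-\ge\frac{hn}2+2\cos\frac{\pi}{k+1}\ge2+\frac{hn}2-\frac{4\pi^2}{n^2}\ge2+17\epsilon.
\]
Together with Gerschgorin's theorem this shows
\[
2+16\epsilon\le Q_j\le2+hn\qquad(0\le j\le p).
\]
It also shows $\delta\le1$, so $q_0\ge-1$ by \eqref{frame}.

Define $\kappa_0,\kappa_1>0$ by $2\cosh\kappa_0=2+\epsilon$ and $2\cosh\kappa_1=2+16\epsilon$, and let $G_i=e^{p\kappa_i}$. With $z=\epsilon+\sqrt\epsilon$ we have $e^{\kappa_0}\le1+z$ and $e^{\kappa_1}\ge1+4z$. Hence
\[
G_1\ge G_1/G_0\ge\bigl(1+\min(1,\sqrt\epsilon)\bigr)^p\ge\exp(c_3H^{1/3})
\]
with an absolute $c_3>0$. For large $H$ this exceeds each of the finitely many factors hidden in $\lesssim$ below.

We first bound $U$ from below. Note that $e^{\kappa_1}\lesssim1$ and $\kappa_1\le\sinh\kappa_1\lesssim1/n$. Lemma \ref{grow} gives $\hC_j\ge\cosh j\kappa_1$ and $\hS_j\ge\sinh(j\kappa_1)/\sinh\kappa_1$ for $0\le j\le p$. Therefore $U_j\gtrsim\sinh j\kappa_1$, and
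\[
U_j\gtrsim G_1\qquad\mbox{for }p-\lceil1/\kappa_1\rceil\le j\le p.
\]
This range has length $\gtrsim n$. Also $|E_0(U)|\lesssim n^{-2}$ by \eqref{init}, and $h\ge n^{-3}$. Using \eqref{inc}, we conclude that
\begin{equation}\label{big}
U_{p-1}\gtrsim G_1,\qquad m(U)\gtrsim nG_1^2,\qquad E_p(U)\gtrsim G_1^2/n^2.
\end{equation}
We now distinguish three cases.

\medskip
\emph{Case 1: $q_j\ge2$ for $0\le j\le p$.} Suppose that $\rho>1$. By \eqref{qQ} and Lemma \ref{grow}, we have $0\le C_j\le\hC_j$ and $0\le S_j\le\hS_j$ for $0\le j\le\min(\ell,p)+1$. Hence $\ell>p$. By Lemma \ref{comp} and $E_p(U)>0$, we reach a contradiction once we show $E_p(u)\le E_p(U)$.

By \eqref{inc} and \eqref{init},
\[
E_p(u)=\alpha^2E_p(C)+\beta^2E_p(S)+\alpha\beta\sum_{j=0}^{p-1}(q_j-q_{j+1})(C_jS_{j+1}+S_jC_{j+1}).
\]
The last term is at most its counterpart for $U$. Also $E_0(S)\le E_0(\hS)$, so \eqref{inc} gives $E_p(S)\le E_p(\hS)$. It remains to show $E_p(C)\le E_p(\hC)$.

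Put $g_j=Q_j-q_j\ge0$ and $D_j=\hC_j-C_j$ for $0\le j\le p$. Then $0\le g_j-g_{j+1}\le2h$, and \eqref{init} gives $E_0(\hC)-E_0(C)\ge-g_0C_1-g_0^2/4$. Since $C_j$ is nondecreasing and $C_0=1$,
\begin{align*}
E_p(\hC)-E_p(C)&\ge-g_0C_1-\frac{g_0^2}4+h\sum_{j=0}^{p-1}(\hC_j\hC_{j+1}-C_jC_{j+1})+\sum_{j=0}^{p-1}(g_j-g_{j+1})C_jC_{j+1}\\
&\ge h\sum_{j=1}^pD_j-g_pC_1-\frac{g_0^2}4.
\end{align*}
We have $D_0=0$ and $D_1\ge g_0/2$, and the second differences of $D$ are at least $g_p$. Thus $D_j\ge g_0/2+g_pj(j-1)/2$ for $1\le j\le p$. Using $g_0^2\le g_0(g_p+2hp)$, we get
\[
E_p(\hC)-E_p(C)\ge g_p\Bigl(\frac{h(p^3-p)}6-C_1-\frac{g_0}4\Bigr).
\]
Here $C_1+g_0/4\le Q_0\le2+H^{1/3}$, while $h(p^3-p)/6$ is at least a fixed positive multiple of $H$. So the right-hand side is nonnegative. Hence $\rho\le1$ in this case.

\medskip
\emph{Case 2: $q_j<2$ for some $j\le p$, and $q_0\ge2-30hn$.} Let $\bar q$ be the first $q_j$ below $2$. Then $-1\le\bar q<2$, and $|q_j-\bar q|\le\epsilon$ for $j\le p$. Both $|q_0-2|$ and $|\bar q-2|$ are $\lesssim n^{-2}$, so \eqref{init} gives
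\[
|u_0|\le1,\qquad|u_1-u_0|\lesssim1/n,\qquad|E_0(u)|\lesssim n^{-2}.
\]
Let $s_0=0$, $s_1=1$ and $s_{j+1}=\bar qs_j-s_{j-1}$. Since $|\bar q|\le2$ we have $|s_j|\le j$. Summing second differences, $|s_j-s_{j-1}|\le1+|\bar q-2|j^2\lesssim1$ for $1\le j\le p$. Variation of constants gives
\[
u_j=u_0(s_j-s_{j-1})+(u_1-u_0)s_j+\sum_{i=1}^{j-1}s_{j-i}(q_i-\bar q)u_i.
\]
Hence, for some $M\lesssim1$,
\begin{equation}\label{volt}
|u_j|\le M+\epsilon\sum_{i=1}^{j-1}(j-i)|u_i|\qquad(0\le j\le p).
\end{equation}
The sequence $M\cosh j\kappa_0$ satisfies the reverse inequality. By induction, $|u_j|\le M\cosh j\kappa_0\lesssim G_0$ for $0\le j\le p$. Then \eqref{inc} gives $E_p(u)\lesssim G_0^2/n^2$.

Let $\rho'=\max_{p\le j\le n}|u_j|/U_j$. By Lemma \ref{comp}, either $\rho'U_{p-1}<|u_{p-1}|$ or $\rho'^2E_p(U)\le E_p(u)$. In both cases \eqref{big} gives $\rho'\lesssim G_0/G_1$. Therefore
\[
m(u)\lesssim nG_0^2+\rho'^2m(U)\lesssim(G_0/G_1)^2m(U),
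\]
and $m(u)<m(U)$ for large $H$.

\medskip
\emph{Case 3: $q_0<2-30hn$.} Put $\xi=2-q_0$, so that $n^{-2}\le30hn<\xi\le3$. Every $q_j$ is within $\xi/30$ of $q_0$, which gives $2-|q_j|\ge\xi/4$. By \eqref{form},
\[
E_j(u)\ge\tfrac18\xi(u_j^2+u_{j+1}^2).
\]
So \eqref{inc} gives $E_{j+1}(u)\le(1+4h/\xi)E_j(u)$, and hence $E_j(u)\le2E_0(u)$ for $j\le n$. By \eqref{init}, $E_0(u)\le\xi\alpha^2+4\beta^2\le4\xi$. Thus $u_j^2\le64$ for $0\le j\le n$, and \eqref{big} gives $m(u)<m(U)$.\qed

\subsection{Consequences}
Outside the range of Theorem \ref{main}, the bound still holds up to a constant.

\begin{prop}\label{all}
There is an absolute constant $\gamma>0$ such that $\gap(T)\ge\gamma\,\delta_N(h)$ for all $N\ge2$, $h>0$ and $T\in\mathcal T_N(h)$.
\end{prop}
\pf We may assume $N\ge3$ and $h<h_0=\min(1,K/N^3)$. By Weyl's theorem,
\[
\delta_N(h)\le2\cos\frac\pi{N+1}-2\cos\frac{2\pi}{N+1}+hn\le\frac{3\pi^2+K}{N^2}.
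\]
Since $T\in\mathcal T_N(h_0)$, Theorem \ref{main} gives $\gap(T)\ge\delta_N(h_0)$. For $W_N(h_0)$ we have $Q_j-2\le h_0n\le K/N^2$. So the nonnegative sequences $x$ and $y$ in \eqref{delta} satisfy \eqref{volt} for $0\le j\le n$, with $\epsilon=K/N^2$ and with $M=O(1)$ and $M=O(N)$ respectively. As before, this gives $x_j=O(1)$ and $y_j=O(N)$. By \eqref{delta}, $1/\delta_N(h_0)=O(N^2)$, which completes the proof.\qed

We close with three remarks.
\begin{itemize}
\item For $h=1$ and $N=2n+1$ the bound has a simple explicit form. Gerschgorin's theorem gives $t_+\le n+1$. So $x_1\le(n+1)/2$, and both $x$ and $y$ grow by a factor at most $n+1-j$ from index $j\ge1$ to $j+1$. Then \eqref{delta} and $\sum_{i\ge1}(i!)^{-2}<1.28$ give
\[
\gap(T)\ge\gap(W_{2n+1}^+)>\frac{3}{2\,n!\,(n+1)!}\qquad\mbox{for all }T\in\mathcal T_{2n+1}(1).
\]
\item Let $V$ have Lipschitz constant at most $L$ on $[0,1]$, where $L>K$. Apply Theorem \ref{main} with $a_i=-\Delta^2V(i\Delta)$, $\Delta=1/(N+1)$ and $h=L\Delta^3$, and let $N\to\infty$. By the convergence of finite difference eigenvalues, \emph{every} gap of $-d^2/dx^2+V$ with Dirichlet conditions is at least the first gap for the potential $-L|x-\frac12|$. The comparison in \cite{ac} concerns the first gap of $V$ only.
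\item We have not computed $K$. We expect that Theorem \ref{main} also holds when $h<1$ and $hN^3<K$, but there we have proved only Proposition \ref{all}.
\end{itemize}

\appendix
\section{Matrices of order at most six}
Here we complete the proofs for $h\ge1$ and $3\le N\le6$. Gerschgorin's theorem gives $t_+\le nh+1$, so $Q_n\le1$. To prove Proposition \ref{key} we again suppose that $\rho>1$, so that \eqref{qQ} holds. For odd $N$, \eqref{init} then gives $|u_1|\le U_1$. This settles $N=3$.

\subsection{Orders five and six}
By \eqref{inter}, $t_-\ge\frac32h+\sqrt{1+h^2/4}$. Hence
\[
Q_0\ge t_-\ge\tfrac32h+1.11,\qquad Q_1\ge\max(h,1.61),\qquad Q_0Q_1>4.
\]
If $N=6$, then $Q_2\le1$ gives $x_2y_2\ge x_1y_1$, so $2/\delta\ge2t_-^2-1>12$ by \eqref{delta}. By \eqref{frame}, $Q_0+q_0-2\ge0.11-\frac1{12}>0$. Thus $|C_1|\le\hC_1$ and $|u_1|\le U_1$.

For both orders we therefore have $\ell=2$, that is, $|u_2|>U_2$. Since $u_0=(q_1q_2-1)u_2$ and $|u_0|\le U_0$, we get $|q_1q_2-1|\le Q_1Q_2-1$. Hence $Q_2(Q_1+|q_1|)\ge2$. We claim that
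\begin{equation}\label{prod}
|q_0q_1-2|\le Q_0Q_1-2.
\end{equation}
If $q_0q_1\ge0$, this follows from \eqref{qQ} and $Q_0Q_1>4$. If $q_0q_1<0$, then $|q_1|\le h$, so $Q_2Q_0\ge2$. In that case
\[
Q_0Q_1=Q_0Q_2+hQ_0\ge4+h^2/4\ge4-q_0q_1,
\]
which proves \eqref{prod}.

For $N=5$, \eqref{prod} says that $|C_2|\le\hC_2$. As $|S_2|\le\hS_2$, we get $|u_2|\le U_2$, a contradiction.

For $N=6$, condition \eqref{two} holds for $v=S$, so $|S_2|\le\hS_2$. Suppose first that $|\alpha|\ge|\beta|$. Then $U_{-1}\ge0$. The roots of $X_{-1}$ are $h$ and $h\pm\sqrt{h^2+2}$, and $t>h$, so $Q_1\ge\sqrt{h^2+2}$. Thus $Q_1\hC_1\ge Q_1^2\ge h^2+2$, and \eqref{two} holds for $v=C$ too. If instead $|\alpha|<|\beta|$, we use
\[
|u_2|\le|\alpha|(|C_2|+|S_2|)+(|\beta|-|\alpha|)|S_2|.
\]
By \eqref{prod},
\[
|C_2|+|S_2|=2\max(|q_0q_1-1|,|q_1|)\le2(Q_0Q_1-1)=\hC_2+\hS_2.
\]
Either way $|u_2|\le U_2$, a contradiction.

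\subsection{Order four}
Here $\ell=1$, and Proposition \ref{key} assumes $q_0\ge0$. If $q_0\ge1$, then \eqref{init} gives $|u_1|\le U_1$. If $0\le q_0<1$, then
\[
|u_1|\le(1-q_0)(|\alpha|+|\beta|)+2q_0|\beta|\le U_1,
\]
because $|\alpha|+|\beta|=U_0=Q_1U_1\le U_1$, and because $Q_0\ge1$ gives $2|\beta|\le U_1$. This proves the proposition.

The proof in section \ref{deduce} therefore applies if $a_2,a_3\le\lambda_-$. It also applies, after negating the diagonal, if $a_2,a_3\ge\lambda_+$. We show that no other case occurs.

Shift $T$ so that $\lambda_\pm=\pm e$ with $0<e\le\delta/2$. In any other case the segment between $a_2$ and $a_3$ meets $[-e,e]$, so $|a_2a_3|\le\max(h^2/4,\,e(h+e))$. We have $t_-\ge h$ and $t_+=\lambda_{\max}(T(1,h))\ge\max(2,h)$. So \eqref{delta} gives
\begin{equation}\label{four}
1/e\ge1+(t_+-1)(t_-+1)\ge\max(h+2,\,h^2),
\end{equation}
and in particular $e(h+e)\le1$.

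The span of the two eigenvectors contains a unit vector $z$ with $z_1=0$, and $r=Tz$ satisfies $\|r\|\le e$. The first three rows of $Tz=r$ give
\[
z_2=r_1,\qquad z_3=r_2-a_2r_1,\qquad z_4=r_3-a_3r_2+(a_2a_3-1)r_1.
\]
By the Cauchy--Schwarz inequality,
\[
1/e^2\le4+(a_2-a_3)^2+(a_2a_3)^2\le4+h^2+\max(1,\,h^4/16).
\]
The right-hand side is less than $(h+2)^2$ for $1\le h\le2$, and less than $h^4$ for $h\ge2$. This contradicts \eqref{four}.

\end{document}
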